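\documentclass[9pt,final,journal]{IEEEtran}
\usepackage{amsmath,amssymb}
\usepackage{enumerate}
\usepackage{cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{definition}[theorem]{Definition}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{assumption}{Assumption}
\newtheorem{claim}{Claim}

\def\K{\mathcal{K}}
\def\Kinf{\K_{\infty}}
\def\KL{\mathcal{KL}}
\def\R{\mathbb{R}}
\def\N{\mathbb{N}}
\def\Z{\mathbb{Z}}
\def\mer{\hfill $\circ$}

\title{Necessary and sufficient conditions for measurement error-to-state
stability of exact and approximate discrete-time models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Digital controllers for nonlinear plants are often designed on an approximate discrete-time model. Vallarella and Haimovich gave sufficient Lyapunov conditions for such a model to be semiglobally practically input-to-state stable with respect to measurement errors under varying sampling rate, and transferred this property to the exact model under a closed-loop multi-step consistency hypothesis. We strengthen both results. First, we give Lyapunov conditions that are necessary and sufficient for an arbitrary discrete-time model, which solves a problem those authors left open. Second, we remove multi-step consistency when the feedback is locally uniformly bounded and the plant is locally Lipschitz in the state or, more generally, satisfies a one-sided Osgood condition along with standard boundedness and continuity hypotheses. The feedback may be discontinuous and may depend arbitrarily on the sampling period. In this setting, the exact model, all one-step consistent models and an explicit differential inclusion admit exactly the same transient bounds and gains, and stability is equivalent to the existence of one smooth Lyapunov function common to all of them. The Osgood condition is sharp: for every concave modulus of continuity that violates it, we construct a planar loop whose Euler model has the stability property and whose exact model does not.
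\end{abstract}

\section{Introduction}
\label{sec:intro}

The map that takes one state sample of a nonlinear plant to the next can rarely be written down. A digital controller is therefore often designed for an approximation of this map, and one must then decide whether it also stabilizes the plant. Under uniform sampling, this question was studied in \cite{NTK99,NT04} and, for plants with disturbances, in \cite{NL02}. These works require more than stability of the approximate closed loop and accuracy of the model over one step. They assume either that the two closed loops remain close over many steps, or that the approximate one has a Lyapunov function with suitable uniform regularity.

Vallarella and Haimovich \cite{VH19} introduced state measurement errors and nonuniform sampling into this theory, through the property of semiglobal practical input-to-state stability under varying sampling rate (SP-ISS-VSR). Their Theorem~3.1 transfers SP-ISS-VSR from an approximate model to the exact one under multi-step error consistency (MSEC). In the transfer, a transient bound $\beta$ and gain $\gamma$ become $\beta$ and $\beta(2\gamma(\cdot),0)+\gamma(\cdot)$. Their main result, Theorem~3.2, gives sufficient Lyapunov conditions for SP-ISS-VSR, in which the Lyapunov function may depend on the operating region and on the required accuracy.

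Later work has concentrated on non-practical stability. Semiglobal ISS was characterized in \cite{VH18} by a family of possibly discontinuous Lyapunov functions. The corresponding characterization of SP-ISS-VSR is stated there, at the end of Section~3, as an open problem. Semiglobal exponential ISS was transferred between models in \cite{VCH21}, with a loss in the constants and under another multi-step hypothesis. The tests given for that hypothesis and for MSEC impose Lipschitz-type bounds on the closed loop. In \cite{VH22}, stability of the exact model was shown to be equivalent to that of a continuous-time limit, for Lipschitz feedback laws that converge as the period vanishes and in the absence of measurement errors.

This paper makes four contributions.
\begin{enumerate}[1)]
\item Suppose that the feedback is locally uniformly bounded and that the plant satisfies the boundedness and continuity hypotheses of \cite{VH19} and a one-sided Osgood condition. Theorem~\ref{thm:transfer} shows that MSEC is then unnecessary and that nothing is lost in the transfer: all one-step consistent models, including the exact one, admit the same pairs $(\beta,\gamma)$ as a limiting differential inclusion. For period-independent feedback, among other cases, it suffices to test uniform sampling.
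\item Theorem~\ref{thm:lyap} characterizes SP-ISS-VSR for an arbitrary discrete-time model, and so solves the problem posed in \cite{VH18}. The Lyapunov condition of \cite[Theorem~3.2]{VH19} is necessary, even with a single function for all regions and accuracies. The other three conditions of that theorem are replaced by a weaker one, which is also necessary.
\item Under the hypotheses in 1), Theorem~\ref{thm:smooth} shows that the Lyapunov function can be chosen smooth and independent of the model.
\item Proposition~\ref{prop:sharp} shows that, among concave moduli of continuity of the plant, the Osgood moduli are exactly those for which the transfer always holds.
\end{enumerate}
Our estimates are practical ones. They do not replace the non-practical conclusions that \cite{VH18,VCH21,VH22} reach under their own hypotheses.

MSEC can be removed because the discrepancy between two trajectories can be counted as part of the measurement error, so that the controller receives the same data along both. This idea has a long history. Vanishing measurement noise is known to generate the Krasovskii solutions of a discontinuous system \cite{Hajek79,SGT08}. Closest to our approach, Ledyaev and Sontag \cite{LS99} used a differential inclusion to prove that a period-independent sampled feedback robust to \emph{small} errors exists if and only if a smooth control Lyapunov function does. Here we treat errors of any size, period-dependent laws and approximate models, and we keep track of $(\beta,\gamma)$. We also use the extremal aiming rule of Krasovskii and Subbotin \cite{KS88}, the reduction of ISS to robust stability from \cite{SW95} (employed in \cite{VH18} as well), and the converse Lyapunov theorem of \cite{CLS98,TP00}.

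Section~\ref{sec:prelim} describes the setting and provides three lemmas. Section~\ref{sec:main} contains the theorems, Section~\ref{sec:examples} the examples and the sharpness result, and Section~\ref{sec:conclusions} the conclusions. Two of the lemmas are proved in the Appendix.

\textbf{Notation:} The Euclidean norm and inner product are $|\cdot|$ and $\langle\cdot,\cdot\rangle$. We write $B_r$ for the closed ball of radius $r$ about the origin, $\operatorname{co}$ for the convex hull and $\N_0$ for the nonnegative integers. The classes $\K$, $\Kinf$ and $\KL$ are the usual ones, and their members are continuous. The set of sequences with values in $(0,T)$ is $\Phi(T)$. Given periods $\{T_i\}$ and errors $\{e_i\}$, we put
\begin{align*}
t_k:=\sum_{i=0}^{k-1}T_i,\qquad s_k:=\max_{0\le i<k}|e_i|,\qquad t_0=s_0:=0.
\end{align*}

\section{Preliminaries}
\label{sec:prelim}

\subsection{Problem statement}

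The plant is
\begin{align}
\label{eq:plant}
\dot x=f(x,u),\qquad x\in\R^n,\quad u\in\R^m.
\end{align}
At time $t_k$ the controller receives $x_k+e_k$, where $x_k$ is the state and $e_k$ the measurement error. It applies $u_k=U(x_k+e_k,T_k)$ until time $t_{k+1}$. A \emph{model} is a map $F(x,u,T)$ that predicts the next sample. The exact model $F^e(x,u,T)$ is the value at time $T$ of the solution of \eqref{eq:plant} from $x$ under the constant input $u$. The Euler model is $x+Tf(x,u)$. Each model yields a closed loop
\begin{align}
\label{eq:loop}
x_{k+1}=\bar F(x_k,e_k,T_k),
\end{align}
where $\bar F(x,e,T):=F(x,U(x+e,T),T)$. We only require that, on each bounded set of pairs $(x,e)$, $\bar F$ be defined for all small $T>0$. A bound on a solution includes the assertion that the solution exists.

Two assumptions will be invoked where needed. The first collects regularity hypotheses used in \cite{VH19}.

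\begin{assumption}
\label{as:basic}
Solutions of \eqref{eq:plant} under constant inputs are unique in forward time, and for every $r>0$:
\begin{enumerate}[i)]
\item $f$ is bounded on $B_r\times B_r$, and the maps $f(\cdot,u)$, $u\in B_r$, are uniformly equicontinuous on $B_r$;
\item $U$ is bounded on $B_r\times(0,T)$ for some $T=T(r)>0$ (that is, $U$ is locally uniformly bounded).
\end{enumerate}
\end{assumption}

\begin{assumption}[One-sided Osgood condition]
\label{as:osgood}
For every $r>0$ there is $\omega\in\K$ with $\int_0^1 d\sigma/\omega(\sigma)=\infty$ such that
\begin{align}
\label{eq:osgood}
\langle x-z,f(x,u)-f(z,u)\rangle\le|x-z|\,\omega(|x-z|)
\end{align}
whenever $|x|,|z|,|u|\le r$.
\end{assumption}

All the requirements on $f$ are met if $f$ is locally bounded and is locally Lipschitz in $x$, uniformly for bounded $u$. The law $U$ need not be continuous or even measurable, and need not have a limit as $T\to0^+$.

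\subsection{Stability properties for varying sampling rate}

We use \cite[Definition~2.1]{VH19}, with the comparison functions made explicit.

\begin{definition}
\label{def:spiss}
Let $\beta\in\KL$ and $\gamma\in\Kinf$. System \eqref{eq:loop} is \emph{SP-ISS-VSR with $(\beta,\gamma)$} if, given any $M,E,R>0$, one can find $T^\star>0$ such that
\begin{align}
\label{eq:iss}
|x_k|\le\beta(|x_0|,t_k)+\gamma(s_k)+R
\end{align}
whenever $k\in\N_0$, $|x_0|\le M$, $\{e_i\}\subset B_E$ and $\{T_i\}\in\Phi(T^\star)$. It is \emph{SP-ISS-VSR} if this is true for some pair $(\beta,\gamma)$.
\end{definition}

Since $M$ and $R$ are arbitrary, the case $k=0$ of \eqref{eq:iss} gives
\begin{align}
\label{eq:beta0}
\beta(r,0)\ge r\qquad\text{for all }r\ge0.
\end{align}
Our first lemma reduces the property to bounded time intervals without changing $(\beta,\gamma)$.

\begin{lemma}
\label{lem:horizon}
Let $\beta\in\KL$ and $\gamma\in\Kinf$. Suppose that for all $M,E,R,L>0$ there is $T^\star>0$ such that \eqref{eq:iss} holds whenever $t_k\le L$, $|x_0|\le M$, $\{e_i\}\subset B_E$ and $\{T_i\}\in\Phi(T^\star)$. Then \eqref{eq:loop} is SP-ISS-VSR with $(\beta,\gamma)$.
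\end{lemma}

For the converse theorems we divide the state space into shells. Given $\gamma\in\Kinf$ and $\beta\in\KL$ satisfying \eqref{eq:beta0}, define $b,\rho\in\Kinf$ and numbers $r_j,E_j$, $j\in\Z$, by
\begin{align}
\label{eq:shells}
\begin{aligned}
b&:=2\beta(\cdot,0), & r_0&:=1,\quad r_{j+1}=b(r_j),\\
\rho&:=b\circ b\circ(4\gamma), & E_j&:=\rho^{-1}(r_{j+1}).
\end{aligned}
\end{align}
Then $r_{j+1}\ge2r_j$, so the intervals $(r_{j-1},r_j]$ partition $(0,\infty)$. Moreover,
\begin{align}
\label{eq:Ej}
\gamma(E_j)=r_{j-1}/4.
\end{align}
By a \emph{profile} we mean a function $w:D\to[0,\infty)$ of one of two kinds. Either $D=[0,L]$ and $w$ is continuous, or $D=\{0=t_0<\dots<t_N\}$, with $t_{k+1}-t_k\le1$ and $w(t_k)>0$ for $k<N$. The next lemma combines estimates on individual shells into a global one.

\begin{lemma}
\label{lem:shell}
With the notation \eqref{eq:shells}, let $\mathcal W$ be the set of profiles $w$ such that
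\begin{align}
\label{eq:S}
w(t)\le\beta(r_j,t-\tau)+r_{j-1}/2
\end{align}
for all $j\in\Z$ and all $\tau<t$ in $D$ for which $w(\tau)\le r_j$ and $r_{j-1}<w\le r_{j+1}$ on $D\cap[\tau,t)$. There exist $\alpha_1,\alpha_2\in\Kinf$ such that
\begin{align}
\label{eq:decay}
\alpha_1(w(t))\le\alpha_2(w(0))\exp(-t)\quad\text{for all }w\in\mathcal W,\ t\in D.
\end{align}
\end{lemma}

Both lemmas are proved in the Appendix.

\subsection{Model consistency and the fast-sampling limit}

Assumption~\ref{as:basic} is in force in this subsection. The only consistency notion that we need concerns one step in open loop.

\begin{definition}
A model $F$ is \emph{consistent} if, for every $r>0$,
\begin{align*}
\lim_{T\to0^+}\ \sup_{|x|,|u|\le r}\left|\frac{F(x,u,T)-x}{T}-f(x,u)\right|=0.
\end{align*}
\end{definition}

The Euler model is consistent, and so is $F^e$ by \cite[Lemma~2.5]{VH19}. Hence every model that is consistent with $F^e$ in the sense of \cite[Definition~2.4]{VH19} is consistent in our sense.

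Let $H(x,y)$ be the set of all limits of convergent sequences $f(x,U(y_j,T_j))$ with $y_j\to y$ and $T_j\to0^+$. It contains the velocities that fast sampling can produce when the state is $x$ and the measurement is near $y$. The \emph{limit system} is the family of differential inclusions
\begin{align}
\label{eq:limit}
\dot p\in G(p,s),\qquad G(x,s):=\operatorname{co}\bigcup_{|e|\le s}H(x,x+e),
\end{align}
indexed by the error bound $s\ge0$. It depends on $f$ and $U$ only. If $f$ is continuous and $U$ extends continuously to $T=0$, then $H(x,y)=\{f(x,U(y,0))\}$.

Assumption~\ref{as:basic} directly gives the following property.
\begin{itemize}
\item[(P)] If $x_j\to x$, $y_j\to y$ and $T_j\to0^+$, then the sequence $f(x_j,U(y_j,T_j))$ is bounded and its cluster points belong to $H(x,y)$.
\end{itemize}
The map $H$ is locally bounded and has nonempty values. By (P) and a diagonal argument, its graph is closed. By Carath\'eodory's theorem, $G$ has the same three properties as a function of $(x,s)$. In particular, its values are compact and convex.

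\begin{definition}
The limit system is \emph{ISS with $(\beta,\gamma)$} if, for all $s,L\ge0$, every absolutely continuous solution $p:[0,L]\to\R^n$ of \eqref{eq:limit} satisfies
$|p(L)|\le\beta(|p(0)|,L)+\gamma(s)$.
\end{definition}

The next notion is used only for statements about uniform sampling.

\begin{definition}
The law $U$ \emph{settles} if $f(x,U(y,T))-f(x,U(y,T'))\to0$ as $T,T'\to0^+$, uniformly for $(x,y)$ in bounded sets.
\end{definition}

A period-independent law settles. If $f$ is continuous, so does any law that converges uniformly on bounded sets as $T\to0^+$, even to a discontinuous limit.

The following lemma takes the place of MSEC. It shows that every consistent model can follow every solution of the limit system, at the cost of an arbitrarily small increase in the error bound.

\begin{lemma}
\label{lem:track}
Let Assumptions~\ref{as:basic} and~\ref{as:osgood} hold and let $F$ be consistent. Let $p:[0,L]\to\R^n$, $L>0$, solve \eqref{eq:limit} for some $s\ge0$, and let $\eta\in(0,1)$. For every sufficiently small $\tau>0$ there exist $N$, periods $T_k\in(0,\tau]$ and errors $|e_k|\le s+2\eta$, $0\le k<N$, such that the solution of \eqref{eq:loop} from $x_0=p(0)$ satisfies
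\begin{align*}
L-\tau<t_N\le L,\qquad|x_N-p(t_N)|\le\eta.
\end{align*}
If $U$ settles, one can take $T_k=\tau$ for all $k$.
\end{lemma}

\begin{IEEEproof}
Let $r':=\max_t|p(t)|+s+1$. Choose $r\ge r'$ such that $|U(y,T)|\le r$ for $|y|\le r'$ and all small $T$. Let $C$ bound $|f|$ on $B_r\times B_r$, and let $\omega$ correspond to $r$ in Assumption~\ref{as:osgood}. Then $|\dot p|\le C$ almost everywhere. The set
\begin{align*}
\Gamma:=\{(t,y,v):t\in[0,L],\ |y-p(t)|\le s,\ v\in H(p(t),y)\}
\end{align*}
is compact. Let $\tau>0$ satisfy $(C+1)\tau\le\eta$. By the definition of $H$, for each $(t,y,v)\in\Gamma$ there is a pair $(y',T')$ with
\begin{align}
\label{eq:net}
0<T'<\tau,\quad|y'-y|<\tau,\quad|f(p(t),U(y',T'))-v|<\tau.
\end{align}
For a fixed pair, these conditions are open in $(t,y,v)$. Hence a finite set $P$ of pairs serves all points of $\Gamma$.

We construct the solution recursively. Write $d_k:=x_k-p(t_k)$, so that $d_0=0$. Suppose that $t_k\le L-\tau$ and $|d_k|\le\eta$. Let $(\bar t,\bar y,\bar v)$ minimize $\langle d_k,v\rangle$ over the points $(t,y,v)\in\Gamma$ with $t\in[t_k,t_k+\tau]$. On this interval, $\dot p(t)$ is almost everywhere a convex combination of such vectors $v$, so
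\begin{align}
\label{eq:aim}
\langle d_k,\bar v\rangle\le\langle d_k,\dot p(t)\rangle\quad\text{for a.e. }t\in[t_k,t_k+\tau].
\end{align}
Take $(y',T')\in P$ satisfying \eqref{eq:net} at $(\bar t,\bar y,\bar v)$. Set $e_k:=y'-x_k$ and $T_k:=T'$. If $U$ settles, set $T_k:=\tau$ instead. The applied input is $u_k=U(y',T_k)$, and
\begin{align*}
|e_k|&\le|y'-\bar y|+|\bar y-p(\bar t)|+|p(\bar t)-p(t_k)|+|d_k|\\
&\le\tau+s+C\tau+\eta\le s+2\eta.
\end{align*}

Let $o(1)$ denote terms bounded by a function of $\tau$ that vanishes as $\tau\to0$ and does not depend on $k$ or on the choices made. We have $|x_k|,|y'|\le r'$, and hence $|u_k|\le r$ for small $\tau$. Consistency gives
\begin{align*}
x_{k+1}-x_k=T_k\big(f(x_k,u_k)+o(1)\big).
\end{align*}
By \eqref{eq:net}, equicontinuity and, where it is used, the settling property, $\bar v=f(p(t_k),u_k)+o(1)$. From \eqref{eq:aim} and \eqref{eq:osgood} we obtain
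\begin{align*}
\langle d_k,d_{k+1}-d_k\rangle
&\le T_k\big(\langle d_k,f(x_k,u_k)-\bar v\rangle+o(1)\big)\\
&\le T_k\big(|d_k|\,\omega(|d_k|)+o(1)\big).
\end{align*}
Also, $|d_{k+1}-d_k|\le(2C+o(1))T_k$. Therefore
\begin{align}
\label{eq:dk}
|d_{k+1}|^2\le|d_k|^2+T_k\big(2|d_k|\,\omega(|d_k|)+\epsilon(\tau)\big),
\end{align}
where $\epsilon(\tau)>0$ is independent of $k$ and tends to zero with $\tau$. Define
\begin{align*}
\Omega_\tau(q):=\int_0^q\frac{d\xi}{2\sqrt\xi\,\omega(\sqrt\xi)+\epsilon(\tau)}.
\end{align*}
As $\tau\to0$, $\Omega_\tau(\eta^2)$ tends to $\int_0^\eta d\sigma/\omega(\sigma)=\infty$. We may thus assume that $\Omega_\tau(\eta^2)>L$. The function $\Omega_\tau$ is increasing and concave, so \eqref{eq:dk} implies $\Omega_\tau(|d_{k+1}|^2)\le\Omega_\tau(|d_k|^2)+T_k$. Summing over the steps taken so far gives $\Omega_\tau(|d_{k+1}|^2)\le t_{k+1}\le L$. Hence $|d_{k+1}|\le\eta$, and the recursion can continue. The periods belong to a finite set of positive numbers, so $t_k$ exceeds $L-\tau$ after finitely many steps.
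\end{IEEEproof}

\section{Main Results}
\label{sec:main}

We begin with the transfer of stability between models.

\begin{theorem}
\label{thm:transfer}
Let Assumptions~\ref{as:basic} and~\ref{as:osgood} hold, and let $\beta\in\KL$ and $\gamma\in\Kinf$. The following are equivalent.
\begin{enumerate}[a)]
\item For some consistent model, \eqref{eq:loop} is SP-ISS-VSR with $(\beta,\gamma)$.
\item For every consistent model, and in particular for the exact one, \eqref{eq:loop} is SP-ISS-VSR with $(\beta,\gamma)$.
\item The limit system is ISS with $(\beta,\gamma)$.
\end{enumerate}
If $U$ settles, they are also equivalent to the following.
\begin{enumerate}[a)]
\setcounter{enumi}{3}
\item For some consistent model and all $M,E,R>0$, there are arbitrarily small $T>0$ such that \eqref{eq:iss} holds whenever $k\in\N_0$, $|x_0|\le M$, $\{e_i\}\subset B_E$ and $T_i=T$ for all $i$.
\end{enumerate}
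The implication c)$\Rightarrow$b) does not require Assumption~\ref{as:osgood}.
\end{theorem}

\begin{IEEEproof}
Clearly b) implies a), and a) implies d).

Suppose that a) holds, or that $U$ settles and d) holds. Let $p:[0,L]\to\R^n$ solve \eqref{eq:limit}. If $L=0$, the bound in c) follows from \eqref{eq:beta0}. Otherwise, let $\eta\in(0,1)$ and set $M=|p(0)|+1$, $E=s+2$ and $R=\eta$. Apply Lemma~\ref{lem:track} with a sufficiently small $\tau<\eta$. In case a), take $\tau<T^\star$. In case d), take for $\tau$ one of the periods that d) provides. Then \eqref{eq:iss} applies to $x_N$, and
\begin{align*}
|p(t_N)|\le\beta(|p(0)|,t_N)+\gamma(s+2\eta)+2\eta,
\end{align*}
with $L-\eta<t_N\le L$. Letting $\eta\to0$ proves c).

Now suppose that c) holds, which also gives \eqref{eq:beta0}, and let $F$ be consistent. It suffices to verify the hypothesis of Lemma~\ref{lem:horizon}. Suppose that it fails for some $M,E,R,L$. As long as \eqref{eq:iss} holds, the state lies in $B_r$ with $r:=\beta(M,0)+\gamma(E)+R$, so the next state is defined if the period is small. Thus, for every large $j$, there is a solution $\{x^j_k\}$ with $|x^j_0|\le M$, errors in $B_E$ and periods below $1/j$ that first violates \eqref{eq:iss} at an index $k_j\ge1$ with $\ell_j:=t^j_{k_j}\le L$.

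Let $p_j$ interpolate the points $(t^j_k,x^j_k)$, $k\le k_j$, linearly, and let it be constant on $[\ell_j,L]$. For $k<k_j$ we have $|x^j_k|\le r$. By consistency, the slope of $p_j$ on the $k$th interval is
\begin{align}
\label{eq:slope}
f\big(x^j_k,U(x^j_k+e^j_k,T^j_k)\big)+o(1)\quad\text{as }j\to\infty,
\end{align}
uniformly in $k<k_j$. Hence the $p_j$ have a common Lipschitz constant. Along a subsequence, $p_j\to p$ uniformly, $\ell_j\to\ell$ and $s^j_{k_j}\to s$. The violated inequality yields
\begin{align}
\label{eq:violate}
|p(\ell)|\ge\beta(|p(0)|,\ell)+\gamma(s)+R.
\end{align}

\begin{claim}
\label{clm:limit}
The Lipschitz function $p$ solves \eqref{eq:limit} on $[0,\ell]$.
\end{claim}

\emph{Proof of Claim~\ref{clm:limit}:}
Let $p$ be differentiable at $t\in(0,\ell)$, and let $\epsilon>0$. By (P) and compactness, there is $\delta>0$ such that
\begin{align*}
f(x,U(x+e,T))\in G(p(t),s)+B_\epsilon
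\end{align*}
whenever $|x-p(t)|\le\delta$, $|e|\le s+\delta$ and $0<T<\delta$. Fix a small $h>0$. For all large $j$, these three conditions hold for the data of every sampling interval that meets $[t,t+h]$. By \eqref{eq:slope}, the slopes of $p_j$ on $[t,t+h]$ then lie in the closed convex set $G(p(t),s)+B_{2\epsilon}$. So does their average $(p_j(t+h)-p_j(t))/h$. Let $j\to\infty$, then $h\to0$, and finally $\epsilon\to0$.\mer

Claim~\ref{clm:limit} and \eqref{eq:violate} contradict c). This proves b).
\end{IEEEproof}

\begin{remark}
The gain is preserved under the hypotheses of \cite[Theorem~3.1]{VH19} too, whether or not our assumptions hold. By \cite[Lemma~2.7]{VH19}, MSEC makes the exact solution uniformly close to a bounded approximate solution with the same data, on a bounded time interval and for fast enough sampling. Lemma~\ref{lem:horizon} then applies to the exact model with the original pair $(\beta,\gamma)$.
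\end{remark}

We turn to Lyapunov conditions. Consider the following two properties of $\bar F$.
\begin{itemize}
\item[(B)] The quantity
\begin{align*}
\zeta(r):=\limsup_{T\to0^+}\ \sup_{|x|,|e|\le r}|\bar F(x,e,T)|
\end{align*}
is finite for every $r>0$ and tends to zero as $r\to0^+$.
\item[(L)] There are $\alpha_1,\alpha_2,\alpha_3\in\Kinf$ and $\rho\in\K$ such that, given $M\ge R>0$ and $E>0$, one can find $\tilde T>0$ and $V:\R^n\to[0,\infty)$ with
\begin{align}
\label{eq:sandwich}
\alpha_1(|x|)\le V(x)\le\alpha_2(|x|)
\end{align}
for all $x$, and
\begin{align}
\label{eq:decrease}
V(\bar F(x,e,T))-V(x)\le-T\alpha_3(|x|)
\end{align}
whenever $\rho(|e|)+R\le|x|\le M$, $|e|\le E$ and $0<T<\tilde T$.
\end{itemize}
Property (L) is condition iv) of \cite[Theorem~3.2]{VH19}. Conditions i)--iii) there require, for small $T$, that $\bar F(0,0,T)=0$, that $\bar F$ be continuous at the origin uniformly in $T$, and that $\bar F$ be locally uniformly bounded. They imply (B). They are not necessary, since the scalar map $(1-T)x+T^2$ is SP-ISS-VSR and violates i).

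\begin{theorem}
\label{thm:lyap}
Let $\bar F$ in \eqref{eq:loop} be arbitrary. It need not arise from a plant and a control law, and $e$ may have any finite dimension. The following are equivalent.
\begin{enumerate}[a)]
\item System \eqref{eq:loop} is SP-ISS-VSR.
\item (B) and (L) hold.
\item (B) holds, and (L) holds with a function $V$ that does not depend on $M$, $E$ or $R$.
\end{enumerate}
\end{theorem}

\begin{IEEEproof}
The implication c)$\Rightarrow$b) is trivial.

a)$\Rightarrow$c). Let \eqref{eq:loop} be SP-ISS-VSR with $(\beta,\gamma)$. The case $k=1$ of \eqref{eq:iss} gives $\zeta(r)\le\beta(r,0)+\gamma(r)$, and hence (B). Adopt the notation \eqref{eq:shells}. Let $\theta_j\in(0,1]$ be a value of $T^\star$ for $(M,E,R)=(r_j,E_j,r_{j-1}/4)$. Call $(x,e,T)$ \emph{admissible} if $\rho(|e|)\le|x|$ and, for some $j\in\Z$,
\begin{align*}
r_{j-1}<|x|\le r_j,\qquad0<T<\min\{\theta_{j-1},\theta_j\}.
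\end{align*}
An \emph{admissible path} is a finite solution $x_0,\dots,x_N$ of \eqref{eq:loop}, $N\ge0$, together with its errors and periods, such that $(x_k,e_k,T_k)$ is admissible for every $k<N$.

\begin{claim}
\label{clm:path}
For every admissible path, $w(t_k):=|x_k|$ defines an element of the set $\mathcal W$ of Lemma~\ref{lem:shell}.
\end{claim}

\emph{Proof of Claim~\ref{clm:path}:}
Admissibility makes $w$ a profile. Let $i<k$, and suppose that $|x_i|\le r_j$ and $r_{j-1}<|x_l|\le r_{j+1}$ for $i\le l<k$. In both shells involved, admissibility forces $T_l<\theta_j$ and $|e_l|\le E_j$. We may therefore apply \eqref{eq:iss} with $x_i$ as the initial state:
\begin{align*}
|x_k|\le\beta(r_j,t_k-t_i)+\gamma(E_j)+r_{j-1}/4.
\end{align*}
By \eqref{eq:Ej}, this is \eqref{eq:S}.\mer

Take $\alpha_1,\alpha_2$ from Lemma~\ref{lem:shell} and define
\begin{align*}
V(x):=\sup\ \alpha_1(|x_N|)\exp(t_N),
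\end{align*}
where the supremum is over all admissible paths with $x_0=x$. The path with $N=0$ gives the lower bound in \eqref{eq:sandwich}, and \eqref{eq:decay} gives the upper bound. An admissible triple $(x,e,T)$ can be placed in front of any admissible path that starts at $\bar F(x,e,T)$. Hence $V(\bar F(x,e,T))\le\exp(-T)V(x)$. Since $T\le1$,
\begin{align*}
V(\bar F(x,e,T))-V(x)\le-\tfrac T2V(x)\le-\tfrac T2\alpha_1(|x|).
\end{align*}
Only finitely many intervals $(r_{j-1},r_j]$ meet $[R,M]$. Let $\tilde T$ be the least of the corresponding numbers $\min\{\theta_{j-1},\theta_j\}$. Every triple considered in (L) is then admissible, and c) holds with $\alpha_3=\alpha_1/2$.

b)$\Rightarrow$a). As in \cite{VH19}, we combine a comparison argument with a bound on the steps to which \eqref{eq:decrease} does not apply. Since $\zeta$ is nondecreasing, (B) provides $\kappa\in\Kinf$ with $\kappa\ge\zeta$. Choose a locally Lipschitz $\alpha\in\K$ with $\alpha\le\alpha_3\circ\alpha_2^{-1}$, for instance $\alpha(v)=(1+v)^{-1}\int_0^v\alpha_3\circ\alpha_2^{-1}$. Let $\psi(v,t)$ be the solution of $\dot\psi=-\alpha(\psi)$ from $v\ge0$. Then $\psi\in\KL$ and $v-T\alpha(v)\le\psi(v,T)$. Set $\chi:=\alpha_1^{-1}\circ\alpha_2$, so that $\chi(r)\ge r$, and define
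\begin{gather*}
c(s,R):=\kappa(\rho(s)+s+2R)+R,\\
\beta(r,t):=\alpha_1^{-1}\big(\psi(\alpha_2(r),t)\big),\qquad\gamma(s):=\chi(c(s,0)).
\end{gather*}
Let $M_0,E,R_0>0$ be given. By uniform continuity, there is $R\in(0,1]$ such that
\begin{align}
\label{eq:R}
\chi(c(s,R))\le\gamma(s)+R_0\quad\text{for all }s\in[0,E].
\end{align}
Put $M:=\chi(\max\{M_0,c(E,1)\})\ge R$, and take $V$ and $\tilde T$ from (L). Apply the definition of $\zeta$ at the finitely many positive multiples of $R$ that do not exceed $M+E+R$. This gives $T^\star\in(0,\tilde T]$ such that
\begin{align}
\label{eq:onestep}
|\bar F(x,e,T)|\le\kappa(\max\{|x|,|e|\}+R)+R
\end{align}
for $|x|\le M$, $|e|\le E$ and $0<T<T^\star$.

Let $|x_0|\le M_0$, $\{e_i\}\subset B_E$ and $\{T_i\}\in\Phi(T^\star)$. We show by induction that
\begin{align}
\label{eq:induct}
V(x_k)\le\max\big\{\psi(\alpha_2(|x_0|),t_k),\ \alpha_2(c(s_k,R))\big\}.
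\end{align}
This is true for $k=0$. If it is true for $k$, then $|x_k|\le M$. When $|x_k|<\rho(|e_k|)+R$, \eqref{eq:onestep} gives $|x_{k+1}|\le c(s_{k+1},R)$, and \eqref{eq:induct} follows for $k+1$. Otherwise, \eqref{eq:decrease} gives
\begin{align*}
V(x_{k+1})\le V(x_k)-T_k\alpha(V(x_k))\le\psi(V(x_k),T_k),
\end{align*}
and \eqref{eq:induct} for $k+1$ follows from the monotonicity and the semigroup property of $\psi$. Finally, \eqref{eq:sandwich}, \eqref{eq:R} and \eqref{eq:induct} yield $|x_k|\le\beta(|x_0|,t_k)+\gamma(s_k)+R_0$.
\end{IEEEproof}

The function constructed in this proof may be discontinuous, and it depends on the model. For consistent models, both drawbacks can be removed.

\begin{theorem}
\label{thm:smooth}
Let Assumptions~\ref{as:basic} and~\ref{as:osgood} hold and let $F$ be consistent. System \eqref{eq:loop} is SP-ISS-VSR if and only if there exist $V\in C^\infty(\R^n)$ and $\alpha_1,\alpha_2,\rho\in\Kinf$ that satisfy \eqref{eq:sandwich} and
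\begin{align}
\label{eq:smooth}
\langle\nabla V(x),v\rangle\le-V(x)
\end{align}
whenever $\rho(|e|)\le|x|$ and $v\in H(x,x+e)$. Any such $V$ satisfies (L), with $\alpha_3=\alpha_1/2$, for all $M,E,R$ and for every consistent model. Assumption~\ref{as:osgood} is needed only for the ``only if'' part.
\end{theorem}

\begin{IEEEproof}
We use the converse theorem of \cite{CLS98}, in the form given in \cite{TP00}. Let $Q$ be a locally bounded set-valued map on $\R^n$ with closed graph and nonempty convex values. Suppose that all solutions of $\dot p\in Q(p)$ satisfy $|p(t)|\le\tilde\beta(|p(0)|,t)$ for some $\tilde\beta\in\KL$. Then there exist $V\in C^\infty(\R^n)$ and $\alpha_1,\alpha_2\in\Kinf$ such that \eqref{eq:sandwich} holds and \eqref{eq:smooth} holds for all $x$ and all $v\in Q(x)$.

Let \eqref{eq:loop} be SP-ISS-VSR with $(\beta,\gamma)$. By Theorem~\ref{thm:transfer}, the limit system is ISS with the same pair. With the notation \eqref{eq:shells}, define $Q(x):=G(x,\rho^{-1}(|x|))$. This map has the required regularity because $G$ does. Let $p$ solve $\dot p\in Q(p)$ on $[0,L]$. If $|p|\le r_{j+1}$ on $[\tau,t)$, then $\dot p\in G(p,E_j)$ almost everywhere on that interval. By \eqref{eq:Ej},
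\begin{align*}
|p(t)|\le\beta(|p(\tau)|,t-\tau)+r_{j-1}/4.
\end{align*}
Thus $|p|\in\mathcal W$, and Lemma~\ref{lem:shell} supplies $\tilde\beta$. Since $H(x,x+e)\subset Q(x)$ when $\rho(|e|)\le|x|$, the converse theorem gives the desired $V$.

Conversely, let $V$ be as stated and let $F$ be any consistent model. Property (B) holds with $\zeta(r)=r$. Suppose that, for some $M,E,R$, no $\tilde T$ makes \eqref{eq:decrease} valid with $\alpha_3=\alpha_1/2$. Then there are $T_j\to0^+$, $|e_j|\le E$ and $x_j$ with $\rho(|e_j|)+R\le|x_j|\le M$ such that
\begin{align*}
\frac{V(\bar F(x_j,e_j,T_j))-V(x_j)}{T_j}>-\frac{\alpha_1(|x_j|)}2.
\end{align*}
By consistency and (P), along a subsequence $x_j\to x\ne0$, $e_j\to e$ and $(\bar F(x_j,e_j,T_j)-x_j)/T_j\to v\in H(x,x+e)$, with $\rho(|e|)\le|x|$. The mean value theorem gives $\langle\nabla V(x),v\rangle\ge-\alpha_1(|x|)/2>-V(x)$, contrary to \eqref{eq:smooth}. Hence $V$ satisfies (L), and Theorem~\ref{thm:lyap} gives SP-ISS-VSR.
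\end{IEEEproof}

One consequence is that dependence on the period, although it may permit slower sampling, does not enlarge the set of achievable pairs $(\beta,\gamma)$. The second assertion below uses a partition of unity in the manner of Artstein \cite{Artstein83}.

\begin{corollary}
\label{cor:design}
Let Assumptions~\ref{as:basic} and~\ref{as:osgood} hold and let $f$ be continuous. Suppose that $U$ renders some consistent model SP-ISS-VSR with $(\beta,\gamma)$. Then a locally bounded, period-independent law renders every consistent model SP-ISS-VSR with $(\beta,\gamma)$. If $f$ is affine in $u$, this law can be chosen smooth on $\R^n\setminus\{0\}$, possibly with a different pair $(\beta,\gamma)$.
\end{corollary}

\begin{IEEEproof}
Let $U_0(y)$ be a cluster point of $U(y,T)$ as $T\to0^+$. Then $U_0$ is locally bounded and $f(x,U_0(y))\in H(x,y)$. Since $H$ has closed graph, the limit system of $U_0$ is contained in that of $U$. Theorem~\ref{thm:transfer} gives the first assertion.

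For the second, take $V$ and $\rho$ from Theorem~\ref{thm:smooth} and set $\delta(r):=\frac12\min\{r,\rho^{-1}(r/2)\}$. Choose a smooth, locally finite partition of unity $\{\varphi_i\}$ on $\R^n\setminus\{0\}$ and points $y_i$ such that $|y-y_i|<\delta(|y|)$ wherever $\varphi_i(y)>0$. The law $U_1(y):=\sum_i\varphi_i(y)U_0(y_i)$, with $U_1(0):=0$, is locally bounded and is smooth away from zero. Let $x\ne0$, $\rho(2|e|)+2|e|\le|x|$ and $y:=x+e$. Then $0<|y|\le2|x|$, and $\varphi_i(y)>0$ implies
\begin{align*}
|y_i-x|\le|e|+\delta(2|x|)\le\rho^{-1}(|x|).
\end{align*}
The only limit velocity of $U_1$ at $(x,y)$ is $\sum_i\varphi_i(y)f(x,U_0(y_i))$, which therefore satisfies \eqref{eq:smooth}. At $x=0$, both sides of \eqref{eq:smooth} vanish. Hence Theorem~\ref{thm:smooth} applies to $U_1$.
\end{IEEEproof}

\section{Examples}
\label{sec:examples}

\subsection{SP-ISS-VSR without multi-step consistency}

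We take the plant of \cite[Section~IV]{VH19} and a family of laws:
\begin{align*}
\dot x=x^3+u,\qquad U(y,T)=-3y^3-K(y,T)\,y,
\end{align*}
where $K$ is any function with values in $[1,2]$. The case $K\equiv1$ is treated in \cite{VH19}, where the resulting gain is at least $10s$.

Let $\lambda:=3^{-1/3}$ and $c:=1/(1-\lambda)\approx3.26$. The elements of $G(x,s)$ are convex combinations of numbers $x^3-3y^3-Ky$ with $|y-x|\le s$ and $K\in[1,2]$. If $x\ge cs$, then $y\ge\lambda x$, and each such number is at most $-\lambda x$. The case $x\le-cs$ is symmetric. By Theorem~\ref{thm:transfer}, every consistent model is SP-ISS-VSR with
\begin{align*}
\beta(r,t)=r\exp(-\lambda t),\qquad\gamma(s)=cs.
\end{align*}
No smaller linear gain is valid for any consistent model. Indeed, let $1<c'<c$ and $x=c's$. For large $s$, the choice $y=x-s$ gives a positive element of $G(x,s)$, and $y=x$ gives a negative one. Hence $x$ is an equilibrium of \eqref{eq:limit}. By Theorem~\ref{thm:transfer}, every valid gain is at least $c's$ for large $s$.

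MSEC can fail in this family. Let $K=2$ for $|y|\le1$ and $K=1$ otherwise, and let $F^a$ be the Euler model. Then $\bar F^e(1,0,T)<1-4T=\bar F^a(1,0,T)$ for small $T$. Moreover, there is $\delta_0\in(0,1/4)$ such that
\begin{align*}
\bar F^e(1+\delta,0,T)\ge1+\delta-\tfrac72T\quad\text{for }0<\delta,T\le\delta_0.
\end{align*}
MSEC \cite[Definition~2.6]{VH19} would provide, for small $T$, a bound $\alpha(\delta,T)$ on $|\bar F^e(x,0,T)-\bar F^a(z,0,T)|$, valid for $x,z\in[0,2]$ with $|x-z|\le\delta$. For large $N$, the first $N$ iterates of $\alpha(\cdot,1/N)$ from zero would have to remain in $[0,\delta_0]$. However, $\alpha(0,T)>0$ and $\alpha(\delta,T)\ge\delta+T/2$ for $0<\delta\le\delta_0$. The $N$th iterate would then be at least $(N-1)/(2N)>\delta_0$, a contradiction.

\subsection{Sharpness of the hypotheses}

For a concave $\omega\in\Kinf$, we say that $f$ \emph{has modulus $\omega$} if for every $r>0$ there is $C_r>0$ such that
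\begin{align*}
|f(x,u)-f(x',u)|\le C_r\,\omega(|x-x'|)\quad\text{for }|x|,|x'|,|u|\le r.
\end{align*}
If $\int_0^1d\sigma/\omega(\sigma)=\infty$, such a plant satisfies Assumption~\ref{as:osgood}. For every other concave modulus, including $\omega(\sigma)=\sigma^a$ with $0<a<1$, the transfer can fail.

\begin{proposition}
\label{prop:sharp}
Let $\omega\in\Kinf$ be concave, with $\int_0^1d\sigma/\omega(\sigma)<\infty$. There exist a continuous $f:\R^2\times\R^2\to\R^2$ with modulus $\omega$ and $f(0,0)=0$, and a law $U$, such that Assumption~\ref{as:basic} holds, the Euler closed loop is SP-ISS-VSR, and the exact closed loop is not.
\end{proposition}

\begin{IEEEproof}
In this proof, subscripts on $x$, $y$ and $u$ denote components. Use the global coordinates $z:=x_1-x_2^2/2$ and $w:=x_2$, and define
\begin{align*}
h(z,w,v):=\max\big\{0,\ \omega(|z-1|)-\tfrac{|v|}2,\ \omega(|w|)-\omega(|v|)\big\}.
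\end{align*}
With the convention $\operatorname{sgn}0=1$, the plant and the law are
\begin{gather*}
\dot x_1=u_1x_2-u_1^2\,z\,h(z,w,u_2),\qquad\dot x_2=u_1,\\
U(y,T)=(-\operatorname{sgn}y_2,\ T).
\end{gather*}
Thus $\dot z=-u_1^2zh(z,w,u_2)$ and $\dot w=u_1$.

Concavity gives $|\omega(\sigma)-\omega(\sigma')|\le\omega(|\sigma-\sigma'|)$ and $\omega(C\sigma)\le C\omega(\sigma)$ for $C\ge1$. It also shows that $\sigma/\omega(\sigma)$ is bounded on bounded sets and that $\omega$ is locally Lipschitz on $(0,\infty)$. Hence $f$ is continuous and has modulus $\omega$. In Assumption~\ref{as:basic}, only forward uniqueness remains to be checked. If $u_1=0$, the vector field vanishes. If $u_2\ne0$, it is locally Lipschitz, because the second term in $h$ is negative near $z=1$ and the third is negative near $w=0$. If $u_1\ne0$ and $u_2=0$, then $h=\omega(\max\{|z-1|,|w|\})$, which is locally Lipschitz away from $(z,w)=(1,0)$. Any solution from that point has $w=u_1t$ and $z-1=o(t)$. For small $t$ it therefore solves the linear equation $\dot z=-u_1^2\omega(|u_1|t)z$, and so it is unique.

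Start the exact closed loop at $(z,w)=(1,0)$, with zero errors and any constant period $T$. The variable $w$ moves back and forth between $0$ and $-T$. Since $h(1,w,T)=0$ for $|w|\le T$, we have $z\equiv1$ and $x_1\ge1$ for all time. The exact closed loop is thus not SP-ISS-VSR.

One step of the Euler closed loop is
\begin{align*}
z^+=z-T\big(z\,h(z,w,T)+T/2\big),\qquad w^+=w+Tu_1.
\end{align*}
The additional term $T^2/2$ will carry the state across $z=1$. Define
\begin{align*}
g(\sigma):=\frac1{\omega(|\sigma-1|)}+\frac1{\sqrt{|\sigma-1|}},\qquad
W(z):=\left|\int_0^zg(\sigma)\,d\sigma\right|.
\end{align*}
By the hypothesis on $\omega$, the function $W$ is finite and continuous. It is also positive definite and radially unbounded.

\begin{claim}
\label{clm:W}
On each compact set of points $(z,w)$ with $z\ne0$, for all small $T$,
\begin{align*}
W(z^+)\le W(z)-\tfrac T4\min\{|z|,1\}.
\end{align*}
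\end{claim}

\emph{Proof of Claim~\ref{clm:W}:}
Put $q:=|z-1|$, $\nu:=\frac12\min\{|z|,1\}$ and $\Delta:=\nu T\max\{\omega(q),T\}$. If $z>0$, then
\begin{align*}
zh+T/2\ge2\nu(h+T/2)\ge2\nu\max\{\omega(q),T/2\}\ge\Delta/T.
\end{align*}
If $z<0$, then $\omega(q)\ge\omega(1)$ and, for small $T$,
\begin{align*}
|z|h-T/2\ge|z|\omega(q)-(|z|+1)T/2\ge|z|\omega(q)/2\ge\Delta/T.
\end{align*}
In both cases $z$ moves towards zero by at least $\Delta$, and for small $T$ it does not cross zero. Hence $W(z)-W(z^+)$ is at least the integral of $g$ over an interval of length $\Delta$ with endpoint $z$. On that interval $|\sigma-1|\le q+\Delta$. If $\Delta\le q$, then $g\ge1/\omega(2q)\ge1/(2\omega(q))$, and the integral is at least $\nu T/2$. If $\Delta>q$, then $g\ge(2\Delta)^{-1/2}$, and the integral is at least $\sqrt{\Delta/2}\ge T\sqrt{\nu/2}\ge\nu T/2$.\mer

Let $V_0(x):=\max\{W(z),|w|\}$. Choose $a_1,a_2,a_3\in\Kinf$ such that $a_1(|x|)\le V_0(x)\le a_2(|x|)$ and $W(z)\le a_3(|z|)$. Set
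\begin{align*}
\rho(s):=a_1^{-1}(2s),\qquad\mu(r):=\tfrac14\min\{1,a_3^{-1}(a_1(r)/2)\}.
\end{align*}
Suppose that $\rho(|e|)+R\le|x|\le M$, so that $V_0(x)>2|e|$ and $V_0(x)\ge a_1(R)$. Let $T$ be small, depending only on $M$ and $R$. If $|w|\ge V_0(x)/2$, the sign of $w$ is measured correctly and $|w^+|=|w|-T$. If $W(z)\ge V_0(x)/2$, then $|z|\ge a_3^{-1}(a_1(|x|)/2)$, and Claim~\ref{clm:W} gives $W(z^+)\le W(z)-T\mu(|x|)$. If either of $W(z)$ and $|w|$ is below $V_0(x)/2$, then by uniform continuity it remains below $V_0(x)-T$ after the step. Consequently $V_0(x^+)\le V_0(x)-T\mu(|x|)$.

It follows that $V:=V_0^2$ satisfies (L) with $\alpha_3(r)=\mu(r)a_1(r)$. Property (B) holds by consistency, and Theorem~\ref{thm:lyap} shows that the Euler closed loop is SP-ISS-VSR.
\end{IEEEproof}

This Euler loop admits no function $V$ as in Theorem~\ref{thm:smooth}, because such a function would make the exact loop SP-ISS-VSR. The Osgood condition is therefore sharp for that theorem as well.

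\begin{remark}
Neither hypothesis on $U$ in Theorem~\ref{thm:transfer} can be omitted. Unbounded laws are known to cause difficulties \cite{NTK99}. In our setting, take $\dot x=u_1x+u_2$ and $U(y,T)=(2/T,-3y/T)$. The Euler loop $x_{k+1}=-3e_k$ is SP-ISS-VSR, whereas the error-free exact loop $x_{k+1}=\frac12(3-\exp(2))x_k$ diverges for $x_0\ne0$. As for settling, take $\dot x=u$ in $\R^2$ and $A=\left[\begin{smallmatrix}-1&4\\0&-1\end{smallmatrix}\right]$. Let $U(y,T)=Ay$ for rational $T$ and $U(y,T)=A^\top y$ otherwise. Since $A$ is Hurwitz, d) holds for a suitable pair $(\beta,\gamma)$, using rational periods. But c) fails for every pair, because $G(x,0)$ contains $\frac12(A+A^\top)x$ and this matrix has the eigenvalue $1$.
\end{remark}

\section{Conclusions}
\label{sec:conclusions}

For any discrete-time model, SP-ISS-VSR is equivalent to a one-step bound together with the existence of a single Lyapunov function. Under Assumptions~\ref{as:basic} and~\ref{as:osgood}, the property is the same for all consistent models. They share their transient bounds, their gains and a smooth Lyapunov function, and no multi-step consistency needs to be verified. The Osgood condition cannot be replaced by any concave modulus of continuity that violates it. Our arguments rely on compactness and give no explicit value for the maximum sampling period, which in general does depend on the model.

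\appendix

\begin{IEEEproof}[Proof of Lemma~\ref{lem:horizon}]
The hypothesis implies \eqref{eq:beta0}. Given $M,E,R>0$, put $\bar M:=\beta(M,0)+\gamma(E)+R\ge M$. Choose $L>1$ with $\beta(\bar M,L-1)\le R/2$. Let $T^\star\le1$ correspond to $(\bar M,E,R/2,L)$, and let $|x_0|\le M$, $\{e_i\}\subset B_E$ and $\{T_i\}\in\Phi(T^\star)$.

We prove \eqref{eq:iss} by strong induction on $k$. It holds if $t_k\le L$. Otherwise, let $i$ be the least index with $t_k-t_i\le L$. Since the periods are below $1$, we have $0<i<k$ and $t_k-t_i>L-1$. The induction hypothesis gives $|x_i|\le\bar M$. Applying the hypothesis of the lemma with $x_i$ as the initial state, we obtain
\begin{align*}
|x_k|\le\beta(\bar M,L-1)+\gamma(s_k)+R/2\le\gamma(s_k)+R,
\end{align*}
which implies \eqref{eq:iss}.
\end{IEEEproof}

\begin{IEEEproof}[Proof of Lemma~\ref{lem:shell}]
Let $w\in\mathcal W$. All times at which $w$ is evaluated belong to $D$. The right-hand side of \eqref{eq:S} is at most $(r_{j+1}+r_{j-1})/2<r_{j+1}$. We first show that
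\begin{align}
\label{eq:stay}
w(\tau)\le r_j\quad\Longrightarrow\quad w(t)<r_{j+1}\ \text{ for all }t\ge\tau.
\end{align}
Suppose not. Let $t$ be the first time after $\tau$ with $w(t)\ge r_{j+1}$, and let $\tau'$ be the last time before $t$ with $w(\tau')\le r_j$. If $D$ is an interval, then $w(\tau')=r_j$. If $D$ is finite, then $r_{i-1}<w(\tau')\le r_i$ for some $i\le j$. The next value of $w$ is below $r_{i+1}$ by \eqref{eq:S}, and above $r_j$ by the choice of $\tau'$, so $i=j$. In both cases $r_{j-1}<w\le r_{j+1}$ on $D\cap[\tau',t)$. Then \eqref{eq:S} gives $w(t)<r_{j+1}$, a contradiction.

Next, choose $L_j>0$ with $\beta(r_j,L_j)\le r_{j-1}/2$. Suppose that $w(\tau)\le r_j$ and $\tau+L_j+1\le\max D$. There is a point $t\in D\cap[\tau+L_j,\tau+L_j+1]$. Either $w\le r_{j-1}$ somewhere in $D\cap[\tau,t)$, or \eqref{eq:stay} and \eqref{eq:S} give $w(t)\le r_{j-1}$. Repeating this step and then using \eqref{eq:stay}, we find for $i\le j$ that
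\begin{align}
\label{eq:descend}
w(0)\le r_j,\quad t\ge\sum_{l=i}^j(L_l+1)\quad\Longrightarrow\quad w(t)<r_i.
\end{align}

Let $\phi(r,t)$ be the supremum of $w(t')$ over all $w\in\mathcal W$ with $w(0)\le r$ and all $t'\ge t$ in the domain of $w$. This function is nondecreasing in $r$ and nonincreasing in $t$. By \eqref{eq:stay}, it is finite and $\phi(r,0)\to0$ as $r\to0$. By \eqref{eq:descend}, $\phi(r,t)\to0$ as $t\to\infty$. Hence $\phi$ is bounded above by the $\KL$ function
\begin{align*}
\tilde\phi(r,t):=r\exp(-t)+\int_1^2\!\!\int_0^1\phi(ar,\max\{t-\sigma,0\})\,d\sigma\,da.
\end{align*}
By \cite[Proposition~7]{Sontag98}, for every $\tilde\phi\in\KL$ there are $\alpha_1,\alpha_2\in\Kinf$ such that $\alpha_1(\tilde\phi(r,t))\le\alpha_2(r)\exp(-t)$ for all $r,t\ge0$. This proves \eqref{eq:decay}.
\end{IEEEproof}

\end{document}
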